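\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Stochastic games with piecewise analytic payoffs for L\'evy processes with completely monotone jumps: only points and intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baurdoux and van Schaik described how jumps turn a stopping point into a stopping interval in the McKean stochastic game. We ask what else jumps can do to a stopping region. Consider a perpetual discounted game with continuous, piecewise real analytic payoffs $G<H$ satisfying an exponential growth condition. If the driving L\'evy process has a completely monotone L\'evy density on each side of the origin, we prove that both stopping regions meet every bounded interval in finitely many points and intervals. No symmetry, scaling or Gaussian component is needed. The conclusion fails for a jump-diffusion whose L\'evy density is merely smooth. For every spectrally negative L\'evy process, and bounded, uniformly continuous, uniformly separated payoffs, we also obtain the value from the unique bounded solution of a single equation involving the scale function.
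\end{abstract}

\vspace{0.1cm}
\noindent
{\footnotesize Keywords: Stochastic games, optimal stopping, L\'evy processes, complete monotonicity, divided differences, scale functions}

\vspace{0.1cm}
\noindent
{\footnotesize Mathematics Subject Classification (2020): 60G40, 60G51, 91A15, 35R35}

\section{Introduction}

The starting point of this paper is the work of Baurdoux and van Schaik \cite{BvS} (BvS from now on) on the shape of the stopping regions in the McKean stochastic game. We consider a wider class of games, which we describe first. Let $X$ be a real valued L\'evy process with its usual filtration, Gaussian coefficient $\sigma_X\geq 0$ and L\'evy measure $\Pi$. We write $\E_x$ for the expectation when $X_0=x$, and $\psi(\theta)=\log\E_0[e^{\theta X_1}]\in(-\infty,\infty]$. Fix a discount rate $q>0$ and continuous payoff functions $G$ and $H$. Our standing assumption is that for some $C>0$ and some $\theta_1\leq 0\leq\theta_2$ with $\psi(\theta_1)<q$ and $\psi(\theta_2)<q$,
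\begin{equation}\label{ass}
G(x)<H(x)\quad\text{and}\quad |G(x)|+|H(x)|\leq C(e^{\theta_1x}+e^{\theta_2x})\qquad\text{for all }x\in\R.
\end{equation}
For bounded payoffs this puts no restriction on $X$. A maximiser and a minimiser choose stopping times $\tau$ and $\sigma$, and the maximiser receives
\[
M_x(\tau,\sigma)=\E_x\big[e^{-q\tau}G(X_\tau)\mathbf{1}_{\{\tau\leq\sigma\}}+e^{-q\sigma}H(X_\sigma)\mathbf{1}_{\{\sigma<\tau\}}\big],
\]
nothing being paid if neither player stops. The game has a value $V$, and it is optimal for the two players to stop on entering
\[
S_G=\{V=G\}\qquad\text{and}\qquad S_H=\{V=H\}
\]
respectively (cf. Theorem \ref{thm_EP}). The optimal stopping problem with payoff $G$ is the special case in which $H$ is a large multiple of $e^{\theta_1x}+e^{\theta_2x}$, so that $S_H$ is empty.

The McKean game has $G(x)=(K-e^x)^+$ and $H=G+\delta$. For spectrally negative $X$ with $0\leq\psi(1)\leq q$ it was solved by Baurdoux and Kyprianou \cite{BK}. They found that jumps can thicken $S_H$, which for a Brownian motion is at most the point $\log K$, to an interval $[\log K,y^*]$. In BvS it was determined for which $\delta$ this happens, and $y^*$ was characterised by means of scale functions.

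Two questions remain once the payoff is no longer that of a put. The first is whether points and intervals are all that can occur. Thickening arises because the decision to stop at one level depends on the value at every level to which $X$ can jump. Each component of the continuation region may therefore create further components, and it is not clear that this process ends. Yet solving a game by fitting conditions at finitely many boundary points presupposes that it does. The second question is whether scale functions solve the spectrally negative game when the shape of the regions is not known beforehand.

For diffusions the value of a general game has a geometric description, cf. Dayanik and Karatzas \cite{DK} for one player, and Ekstr\"om and Villeneuve \cite{EV} and Peskir \cite{Peskir} for two. For L\'evy processes, Aspirot, Mordecki and Sosa \cite{AMS} give a verification theorem for games in which both regions are half-lines, and Egami and Koike \cite{EK} develop a potential theoretic method for spectrally negative optimal stopping problems.

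The closest results on the first question come from analysis. Lewy \cite{Lewy} proved that the contact set of an analytic thin obstacle in the plane consists of finitely many intervals. Deift, Kriecherbauer and McLaughlin \cite{DKM} proved the same for the support of a logarithmic equilibrium measure in an analytic field. Both results concern the generator of the symmetric Cauchy process. For the generators of the other symmetric stable processes see Focardi and Spadaro \cite{FS}. These works rely on planar harmonic functions, on identities for the Hilbert transform or on a monotone frequency function. We do not know of a corresponding result for general non-symmetric or tempered jumps.

Our main result, Theorem \ref{thm_main}, answers the first question for every L\'evy process with completely monotone jumps, in one or both directions. If $G$ and $H$ are piecewise analytic, then $S_G$ and $S_H$ meet each bounded interval in finitely many points and intervals. In particular, components cannot accumulate even at the kinks of the payoffs. The proof rests on an inequality for divided differences and uses no regularity of $V$ beyond continuity. For the same processes it also applies to optimal stopping with a finite horizon, away from the break points of $G$, and it shows that a polynomial payoff of degree $d$ produces at most $d/2$ bounded continuation intervals (Theorem \ref{thm_horizon}). Some hypothesis on the jumps is needed: with a smooth L\'evy density, the stopping region of a cubic spline can meet an interval in a Cantor set (Proposition \ref{prop_cantor}).

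The second question is answered in Theorem \ref{thm_string}, for every spectrally negative L\'evy process and all bounded, uniformly continuous payoffs with $\inf(H-G)>0$.

The remainder of this introduction collects what we need about completely monotone jumps (Subsection \ref{subsec_cm}), scale functions (Subsection \ref{subsec_scale}) and the game (Subsection \ref{subsec_review}). Section \ref{sec_main} treats the shape of the stopping regions, Section \ref{sec_sn} the spectrally negative case and Section \ref{sec_jd} the counterexample.

\subsection{Completely monotone jumps}\label{subsec_cm}

A smooth function $\varphi$ on an interval is \emph{completely monotone} if $(-1)^k\varphi^{(k)}\geq0$ for all $k\geq0$, and \emph{absolutely monotone} if $\varphi^{(k)}\geq0$ for all $k\geq 0$. We say that $X$ has \emph{completely monotone jumps} if $\Pi(dy)=\pi(y)dy$, where both $\pi_+(y):=\pi(y)$ and $\pi_-(y):=\pi(-y)$ are completely monotone on $(0,\infty)$. Either may vanish. This class goes back to Rogers \cite{Rogers}. It contains the stable, tempered stable, variance gamma, normal inverse Gaussian, double exponential and hyperexponential models, with any drift and Gaussian part, and in particular the jump-diffusion of BvS. By Bernstein's theorem $\pi_\pm$ are Laplace transforms of positive measures. Hence they extend holomorphically to the right half-plane, with
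\begin{equation}\label{bern}
|\pi_\pm(\zeta)|\leq\pi_\pm(\operatorname{Re}\zeta).
\end{equation}

We call a continuous function \emph{piecewise analytic} if for every $x_0$ there are functions $g_-$ and $g_+$, real analytic in a neighbourhood of $x_0$, which agree with it on a left and on a right neighbourhood of $x_0$ respectively. If $g_-\neq g_+$ then $x_0$ is a \emph{break point}.

For any L\'evy process we denote the discounted generator by
\[
\A g(x)=\tfrac12\sigma_X^2g''(x)+\gamma g'(x)+\int\big(g(x+y)-g(x)-yg'(x)\mathbf{1}_{\{|y|\leq1\}}\big)\Pi(dy)-qg(x).
\]

\subsection{Scale functions}\label{subsec_scale}

Suppose in this subsection that $X$ is spectrally negative, i.e. $\Pi(0,\infty)=0$ and $X$ does not have monotone paths. The following facts can be found in Chapters 6 and 8 of Kyprianou \cite{Kyprianou}. Let $\Phi>0$ be the positive root of $\psi=q$. The scale function $W^{(q)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$ and has Laplace transform $1/(\psi(\beta)-q)$ for $\beta>\Phi$. As $q$ is fixed we abbreviate $W=W^{(q)}$. On $(0,\infty)$ it is strictly positive, increasing, unbounded and locally absolutely continuous. The measure
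\[
\nu(dz)=W(dz)-\Phi W(z)dz,\qquad z\geq0,
\]
is $\Phi/q$ times the law of $-\inf_{t\leq e_q}X_t$, where $X_0=0$ and $e_q$ is an independent exponential time of rate $q$. So $\nu$ is a finite positive measure, with mass $W(0)$ at the origin and a density on $(0,\infty)$. We write $(\nu*c)(y)=\int_{[0,\infty)}c(y-z)\nu(dz)$.

The supremum of $X$ up to time $e_q$ is exponential with rate $\Phi$. For bounded Borel $h$ the Wiener--Hopf factorisation therefore reads
\begin{equation}\label{WH}
\E_x\int_0^\infty e^{-qt}h(X_t)\,dt=(\nu*\tilde h)(x),\qquad\text{where }\tilde h(x)=\int_0^\infty e^{-\Phi s}h(x+s)\,ds.
\end{equation}
Since $e^{-\Phi z}\nu(dz)=d(e^{-\Phi z}W(z))$, we also have
\begin{equation}\label{nuW}
\int_{[0,s]}e^{\Phi(s-z)}\nu(dz)=W(s)\qquad\text{for }s\geq0.
\end{equation}

\subsection{Reviewing the stochastic game}\label{subsec_review}

Let $X$ again be any L\'evy process. Since $\psi(\theta_i)<q$, the supermartingales $e^{-qt+\theta_iX_t}$ tend to zero and have integrable suprema. The theorem of Ekstr\"om and Peskir \cite[Theorem 2.1]{EP} thus applies and gives the following.

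\begin{theorem}\label{thm_EP}
Under (\ref{ass}) we have $V(x):=\sup_\tau\inf_\sigma M_x(\tau,\sigma)=\inf_\sigma\sup_\tau M_x(\tau,\sigma)$. The times $\tau^*=\inf\{t\geq0:X_t\in S_G\}$ and $\sigma^*=\inf\{t\geq0:X_t\in S_H\}$ satisfy
\[
M_x(\tau,\sigma^*)\leq V(x)=M_x(\tau^*,\sigma^*)\leq M_x(\tau^*,\sigma)\qquad\text{for all }\tau,\sigma\text{ and }x.
\]
\end{theorem}

By optional stopping $V$ obeys the growth bound in (\ref{ass}). Moreover
\begin{equation}\label{modulus}
|V(x)-V(x')|\leq\E_0\Big[\sup_{t\geq0}e^{-qt}\max_{F\in\{G,H\}}|F(x+X_t)-F(x'+X_t)|\Big],
\end{equation}
so $V$ is continuous by dominated convergence. Hence $S_G$ and $S_H$ are closed and disjoint. If one player waits until a stopping time $\kappa$ and plays optimally afterwards, the strong Markov property and Theorem \ref{thm_EP} give
\begin{equation}\label{mart}
V(x)\geq\E_x[e^{-q\kappa}V(X_\kappa)]\ \text{ if }\kappa\leq\sigma^*,\qquad V(x)\leq\E_x[e^{-q\kappa}V(X_\kappa)]\ \text{ if }\kappa\leq\tau^*.
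\end{equation}
Put $\kappa_\varepsilon=\varepsilon\wedge\inf\{t\geq0:|X_t-X_0|\geq\varepsilon\}$. We call $v$ \emph{superharmonic at $z$} if $v(z)\geq\E_z[e^{-q\kappa_\varepsilon}v(X_{\kappa_\varepsilon})]$ for all small $\varepsilon>0$, and \emph{subharmonic at $z$} if $-v$ is superharmonic at $z$. By (\ref{mart}), $V$ is superharmonic at every point outside $S_H$ and subharmonic at every point outside $S_G$.

\section{Points and intervals when $X$ has completely monotone jumps}\label{sec_main}

In this section $X$ has completely monotone jumps. Suppose $w$ is continuous, obeys the growth bound in (\ref{ass}) and has a local extremum at $z$. Then we may set
\[
Jw(z)=\int_\R(w(s)-w(z))\pi(s-z)\,ds.
\]
This lies in $(-\infty,\infty]$ at a local minimum and in $[-\infty,\infty)$ at a local maximum. We begin with two technical lemmas.

\begin{lemma}\label{lem_extrema}
Let $v$ be continuous, let $g$ be a polynomial or belong to $C_c^\infty(\R)$, and suppose both obey the growth bound in (\ref{ass}). Put $w=v-g$. If $v$ is superharmonic at $z$ and $w$ has a local minimum at $z$, then
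\begin{equation}\label{visc}
Jw(z)-qw(z)+\A g(z)\leq0.
\end{equation}
If $v$ is subharmonic at $z$ and $w$ has a local maximum at $z$, the reverse inequality holds. In both cases $Jw(z)$ converges absolutely.
\end{lemma}

\begin{proof}
By a change of sign it suffices to treat the first case. For small $\rho>0$ the function
\[
\varphi(s)=g(s)+w(z)+(w(s)-w(z))\mathbf{1}_{\{|s-z|\geq\rho\}}
\]
satisfies $\varphi\leq v$ and $\varphi(z)=v(z)$. Apply It\^o's formula to its first two terms and the compensation formula to the third. For small $\varepsilon<\rho/2$ this gives
\[
0\geq\E_z[e^{-q\kappa_\varepsilon}\varphi(X_{\kappa_\varepsilon})]-\varphi(z)=\E_z\int_0^{\kappa_\varepsilon}e^{-qt}h(X_t)\,dt,
\]
where
\[
h(x)=\A g(x)-qw(z)+\int_{|s-z|\geq\rho}(w(s)-w(z))\pi(s-x)\,ds.
\]
Since $h$ is continuous at $z$ and $\kappa_\varepsilon>0$, we must have $h(z)\leq0$. Now let $\rho\downarrow0$ and use monotone convergence.
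\end{proof}

\begin{lemma}\label{lem_analytic}
If $g\in C_c^\infty(\R)$ is real analytic near $x_0$, then so is $\A g$.
\end{lemma}

\begin{proof}
Let $g$ extend holomorphically to the disc of radius $4\rho$ around $x_0$. The local terms of $\A g(x)$ and the compensated integral over $|y|\leq\rho$ are holomorphic for $|x-x_0|<\rho$. The remaining terms are multiples of $g$ and $g'$, together with $\int_{|y|>\rho}g(x+y)\pi(y)dy$. The part of this last integral over $y>\rho$ equals
\[
\int_\rho^{x_0+2\rho-x}g(x+y)\pi_+(y)\,dy+\int_{x_0+2\rho}^\infty g(s)\pi_+(s-x)\,ds.
\]
Take the first integral along a straight segment and use (\ref{bern}) for the second. Both are then holomorphic for $|x-x_0|<\rho$. The part over $y<-\rho$ is handled in the same way.
\end{proof}

Next we turn to divided differences. Given $z_0<\dots<z_n$ with $n\geq2$, put
\[
\lambda_i=\prod_{k\neq i}\frac1{|z_i-z_k|}\qquad\text{and}\qquad DF=\sum_{i=0}^n(-1)^i\lambda_iF(z_i).
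\]
Then $(-1)^nDF$ is the divided difference of $F$ at $z_0,\dots,z_n$. Hence for smooth $F$
\begin{equation}\label{mvt}
(-1)^nDF=\frac{F^{(n)}(\xi)}{n!}\qquad\text{for some }\xi\in[z_0,z_n].
\end{equation}
In particular $D$ annihilates constants. Complete monotonicity enters through the signs of the \emph{partial} sums.

\begin{lemma}\label{lem_signs}
Let $0\leq j\leq n$.
\begin{itemize}
\item[(i)] If $\varphi$ is absolutely monotone on $[z_0,z_j]$, then $\sum_{i\leq j}(-1)^{j-i}\lambda_i\varphi(z_i)\geq0$.
\item[(ii)] If $\varphi$ is completely monotone on $[z_j,z_n]$, then $\sum_{i\geq j}(-1)^{i-j}\lambda_i\varphi(z_i)\geq0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $i\leq j$ we have
\[
(-1)^{j-i}\lambda_i=\prod_{k\leq j,\,k\neq i}\frac1{z_i-z_k}\ \prod_{k>j}\frac1{z_k-z_i}.
\]
So the sum in (i) is the divided difference at $z_0,\dots,z_j$ of the function $\varphi(z)\prod_{k>j}(z_k-z)^{-1}$. This is a product of absolutely monotone functions on $[z_0,z_j]$. Its $j$th derivative is therefore non-negative, which proves (i). Part (ii) follows by the reflection $z\mapsto-z$.
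\end{proof}

Let $-\infty\leq a<z_0<\dots<z_n<b\leq\infty$, and put $z_{-1}=a$ and $z_{n+1}=b$. We call $z_0,\dots,z_n$ a \emph{zigzag for $w$ on $(a,b)$} if, for each $0\leq j\leq n$, the function $(-1)^jw$ attains its minimum over $(z_{j-1},z_{j+1})$ at $z_j$. Thus the even nodes are minima, the odd nodes are maxima, and between two consecutive nodes $w$ stays between its values at those nodes. We do not require $w$ to be monotone there. Write $d_j=|w(z_{j+1})-w(z_j)|$ for $0\leq j<n$.

The next lemma is the key step. It says that the jumps inside $(a,b)$ cannot sustain a zigzag, so that a long zigzag forces a large derivative of high order on the remaining terms.

\begin{lemma}\label{lem_zigzag}
Let $w$ be continuous and obey the growth bound in (\ref{ass}). Let $z_0,\dots,z_n$ be a zigzag for $w$ on $(a,b)$, and let $f$ be a real function with
\begin{equation}\label{alt}
(-1)^i\big(Jw(z_i)-qw(z_i)+f(z_i)\big)\leq0\qquad\text{for }0\leq i\leq n.
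\end{equation}
For $a<z<b$ put
\[
E(z)=\int_{-\infty}^a(w(s)-w(z_0))\pi_-(z-s)\,ds+\int_b^\infty(w(s)-w(z_n))\pi_+(s-z)\,ds.
\]
Then
\begin{equation}\label{key}
q\lambda_j\min(d_{j-1},d_j)\leq-D(f+E)\qquad\text{for }1\leq j\leq n-1.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{alt}) each $Jw(z_i)$ converges absolutely. Multiplying (\ref{alt}) by $\lambda_i$ and summing gives
\begin{equation}\label{summed}
D(Jw)-qDw+Df\leq0.
\end{equation}

First consider $Dw$. Put $\Lambda_j=\sum_{i\leq j}(-1)^{j-i}\lambda_i$. Then $\Lambda_j\geq0$ by Lemma \ref{lem_signs} with $\varphi=1$. Also $\Lambda_n=0$ and $\Lambda_{j-1}+\Lambda_j=\lambda_j$. Summation by parts yields
\begin{equation}\label{killing}
-Dw=\sum_{k=0}^{n-1}\Lambda_kd_k\geq\lambda_j\min(d_{j-1},d_j).
\end{equation}

It remains to show that $D(Jw)\geq DE$. Decompose $w=w(z_0)+\sum_{j=-1}^nw_j$, where
\[
w_{-1}(s)=w(s\wedge z_0)-w(z_0),\qquad w_n(s)=w(s\vee z_n)-w(z_n),
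\]
\[
w_j(s)=w\big((s\vee z_j)\wedge z_{j+1}\big)-w(z_j)\qquad\text{for }0\leq j<n.
\]
Immediately to either side of a node only one of these functions varies, so every $Jw_j(z_i)$ converges absolutely.

Fix $0\leq j<n$. The function $v_j=(-1)^jw_j$ takes values in $[0,d_j]$. It vanishes to the left of $z_j$ and equals $d_j$ to the right of $z_{j+1}$. Hence
\[
Jv_j(z_i)=\begin{cases}\displaystyle\int_{z_j}^\infty v_j(s)\pi_+(s-z_i)\,ds&\text{if }i\leq j,\\[3mm]
\displaystyle-\int_{-\infty}^{z_{j+1}}(d_j-v_j(s))\pi_-(z_i-s)\,ds&\text{if }i\geq j+1,\end{cases}
\]
and consequently
\begin{align*}
D(Jw_j)={}&\int_{z_j}^\infty v_j(s)\sum_{i\leq j}(-1)^{j-i}\lambda_i\pi_+(s-z_i)\,ds\\
&+\int_{-\infty}^{z_{j+1}}(d_j-v_j(s))\sum_{i\geq j+1}(-1)^{i-j-1}\lambda_i\pi_-(z_i-s)\,ds.
\end{align*}
Now $z\mapsto\pi_+(s-z)$ is absolutely monotone for $z<s$, and $z\mapsto\pi_-(z-s)$ is completely monotone for $z>s$. By Lemma \ref{lem_signs} both sums are non-negative. Thus $D(Jw_j)\geq0$.

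For the two outer terms we have
\begin{align*}
D(Jw_{-1})+D(Jw_n)-DE={}&\int_a^{z_0}w_{-1}(s)\sum_{i=0}^n(-1)^i\lambda_i\pi_-(z_i-s)\,ds\\
&+\int_{z_n}^b(-1)^nw_n(s)\sum_{i=0}^n(-1)^{n-i}\lambda_i\pi_+(s-z_i)\,ds.
\end{align*}
By the definition of a zigzag, $w_{-1}\geq0$ on $(a,z_0)$ and $(-1)^nw_n\geq0$ on $(z_n,b)$. The sums are again non-negative by Lemma \ref{lem_signs}. Therefore $D(Jw)\geq DE$, and (\ref{key}) follows from (\ref{summed}) and (\ref{killing}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_main}
Suppose $X$ has completely monotone jumps, $q>0$, and $G$ and $H$ are piecewise analytic and satisfy (\ref{ass}). Then $S_G$ and $S_H$ have only finitely many boundary points in any bounded interval. That is, each of them meets every compact interval in a finite union of points and closed intervals.
\end{theorem}

\begin{proof}
We only use that $V$ is continuous with $G\leq V\leq H$, superharmonic off $S_H$ and subharmonic off $S_G$. These properties are preserved when $(G,V,H)$ is replaced by $(-H,-V,-G)$, and the hypotheses are preserved under reflection of the real line. So it suffices to obtain a contradiction from the assumption that boundary points of $S_G$ accumulate at some $x_0$ from the left.

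\emph{Step 1: localisation.} We have $V(x_0)=G(x_0)<H(x_0)$. Take $g\in C_c^\infty(\R)$ which is analytic near $x_0$ and equals $G$ on a left neighbourhood of $x_0$. Put $w=V-g$ and $f=\A g$. By Lemma \ref{lem_analytic} and piecewise analyticity, we can choose $R>0$ such that, with $I=(x_0-R,x_0+R)$:
\begin{itemize}
\item $V<H$ on $I$, and $f$ extends holomorphically to the disc $|\zeta-x_0|<R$;
\item $G=g$ on $(x_0-R,x_0]$, so that $w\geq0$ there and $w(x_0)=0$;
\item $G-g$ is either identically zero or strictly monotone on $[x_0,x_0+R)$.
\end{itemize}
By Lemma \ref{lem_extrema}, inequality (\ref{visc}) holds at every local minimum of $w$ in $I$.

Now let $z\in I$ be a local maximum of $w$ with $w(z)>0$. If $z$ belonged to $S_G$, then $G-g\leq w$ would have a strictly positive local maximum at $z$, which our choice of $R$ excludes. So $V$ is subharmonic at $z$, and the reverse of (\ref{visc}) holds there. It follows that (\ref{alt}) holds for every zigzag with nodes in $I$ such that $w>0$ at the odd nodes.

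\emph{Step 2: long zigzags.} By assumption there are zeros $p_0<p_1<\dots$ of $w$ in $I$, increasing to $x_0$, such that $w$ does not vanish identically on any $[p_i,p_{i+1}]$. Let $u_i$ be a maximum point of $w$ on $[p_i,p_{i+1}]$, and let $u_i'$ be a maximum point on $[p_i,x_0]$. Both are interior points at which $w>0$. Fix $a\in(x_0-R,p_0)$. We choose $b\in(x_0,x_0+R)$ and, for each $k\geq1$, a zigzag on $(a,b)$ as follows.

(a) If $w\geq0$ on $(x_0,b)$ for some $b$, take $p_0,u_0,p_1,\dots,u_{k-1},p_k$.

(b) Otherwise, if $w\leq0$ on $(x_0,b)$ for some $b$, take $p_0,u_0,p_1,\dots,u_{k-1},p_k,u_k'$.

(c) In the remaining case $w$ takes both signs in every right neighbourhood of $x_0$. Put $r_0=x_0+R/2$. For $l\geq1$ let $r_l$ be a maximum point of $w$ on $[x_0,r_{l-1}]$ if $l$ is odd, and a minimum point if $l$ is even. The values $w(r_l)$ are alternately positive and negative, so $r_1>r_2>\dots>x_0$ and $w(r_l)\to0$. Thus $w$ vanishes between $x_0$ and $\lim_lr_l$, which forces $r_l\downarrow x_0$. Put $b=r_1$ and choose $l\geq1$ so large that $w\leq w(u_k')$ on $[x_0,r_{2l}]$. Take
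\[
p_0,u_0,p_1,\dots,u_{k-1},p_k,u_k',r_{2l},r_{2l-1},\dots,r_2.
\]

Since $w\geq0$ on $(a,x_0]$, each of these sequences is a zigzag, and $w>0$ at its odd nodes. In each case $n\geq2k$, and all nodes lie in a compact interval $I_0\subset(a,b)$ which does not depend on $k$. Moreover, the number of nodes outside any given neighbourhood of $x_0$ is bounded in $k$.

\emph{Step 3: the contradiction.} By (\ref{bern}), the function $E$ of Lemma \ref{lem_zigzag} is holomorphic in the strip $a<\operatorname{Re}\zeta<b$. It depends on $k$ only through the bounded quantity $w(z_n)$. So there are $\rho>0$ and $M<\infty$, independent of $k$, such that $f+E$ is holomorphic and bounded by $M$ on the complex $\rho$-neighbourhood of $I_0$. Cauchy's estimate and (\ref{mvt}) give
\[
|D(f+E)|\leq M\rho^{-n}.
\]

Fix $i$ with $x_0-u_i<\rho/4$ and let $k>i$. Then $u_i=z_j$ with $j=2i+1$, and $d_{j-1}=d_j=w(u_i)$. All but a bounded number of the nodes lie within $\rho/2$ of $u_i$, and the others lie within $2R$ of it. Hence $\lambda_j\geq C'(\rho/2)^{-n}$ for some $C'>0$ independent of $k$. Now (\ref{key}) yields
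\[
q\,C'\,w(u_i)\,2^n\leq M,
\]
which is false for large $k$.
\end{proof}

\begin{remark}
For $n=2$, Lemma \ref{lem_zigzag} is a version of the classical argument that a convex external field has an equilibrium measure with connected support, cf. Section IV.1 in Saff and Totik \cite{ST}. Lemma \ref{lem_signs} is what allows us to pass to any number of nodes. The weights $\lambda_i$ do not depend on $X$, and the positive and negative jumps contribute with the right sign separately. This is why no symmetry is needed.
\end{remark}

We end this section with the one-player problem, where the method also covers a finite horizon and can give an explicit count. For $T\in(0,\infty]$ let
\[
U_T(x)=\sup_{\tau\leq T}\E_x[e^{-q\tau}G(X_\tau)].
\]

\begin{theorem}\label{thm_horizon}
Suppose $X$ has completely monotone jumps, $q>0$, and $G$ obeys the growth bound in (\ref{ass}). Let $T\in(0,\infty]$.
\begin{itemize}
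\item[(i)] If $G$ is piecewise analytic, then the boundary of $\{U_T=G\}$ has no accumulation point in $\R$, except possibly at break points of $G$ when $T<\infty$.
\item[(ii)] If $G$ is a polynomial of degree $d$, then $\{U_T>G\}$ has at most $d/2$ bounded components.
\end{itemize}
\end{theorem}

\begin{proof}
Let $g$ be as in Lemma \ref{lem_extrema} with $g=G$ near $z$, and put $w=U_T-g$. We claim that (\ref{visc}) holds if $w(z)=0$, and that its reverse holds if $z$ is a local maximum with $w(z)>0$. For $T=\infty$ this is Lemma \ref{lem_extrema}.

Let $T<\infty$. We use the standard facts (cf. Section 2 in \cite{PS}) that $U_t(x)$ is jointly continuous and non-decreasing in $t$, and that $e^{-qt}U_{T-t}(X_t)$ is a supermartingale, and a martingale until the first time that $U_{T-t}(X_t)=G(X_t)$. If $w(z)>0$, then for small $\varepsilon$
\[
U_T(z)=\E_z[e^{-q\kappa_\varepsilon}U_{T-\kappa_\varepsilon}(X_{\kappa_\varepsilon})]\leq\E_z[e^{-q\kappa_\varepsilon}U_T(X_{\kappa_\varepsilon})].
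\]
So $U_T$ is subharmonic at $z$ and Lemma \ref{lem_extrema} applies. If $w(z)=0$, then for $T'<T$ and $\varepsilon<T-T'$
\[
U_{T'}(z)=U_T(z)\geq\E_z[e^{-q\kappa_\varepsilon}U_{T-\kappa_\varepsilon}(X_{\kappa_\varepsilon})]\geq\E_z[e^{-q\kappa_\varepsilon}U_{T'}(X_{\kappa_\varepsilon})].
\]
As $U_{T'}-g$ has a local minimum at $z$, it satisfies (\ref{visc}). Letting $T'\uparrow T$, the claim follows by monotone convergence.

Ad (i). For $T=\infty$ this is Theorem \ref{thm_main}. Let $T<\infty$ and suppose $x_0$ is an accumulation point which is not a break point. Then the proof of Theorem \ref{thm_main} applies with $g=G$ near $x_0$. Only case (a) occurs, and there all even nodes are zeros of $w$, so the claim provides (\ref{alt}).

Ad (ii). Take $g=G$. Then $w\geq0$ on $\R$, and $f=\A G$ is a polynomial of degree at most $d$. Consider any $k\geq1$ bounded components of $\{w>0\}$. Let $z_0$ be the left endpoint of the first, and let $z_2<\dots<z_{2k}$ be their right endpoints. Let $z_{2j-1}$ be a maximum point of $w$ on $[z_{2j-2},z_{2j}]$. This is a zigzag on $(-\infty,\infty)$ which satisfies (\ref{alt}), with $n=2k$, $E=0$ and all $d_j>0$. By (\ref{key}) we have $Df\neq0$, so $2k\leq d$ by (\ref{mvt}).
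\end{proof}

\section{The value function when $X$ is spectrally negative}\label{sec_sn}

In this section $X$ is any spectrally negative L\'evy process, with no assumption on the form of $\Pi$. We look for the value in the form $V=\nu*c$. Representations of this kind, as an expected function of the infimum, are familiar from one-sided stopping problems, cf. Surya \cite{Surya} and Christensen, Salminen and Ta \cite{CST}. Our aim is an equation which determines $c$ whatever the shape of the stopping regions.

Let $c$ be a bounded Borel function. For $x,k\in\R$ define the continuous curve
\[
\ell_{x,k}(y)=\int_{(y-x,\infty)}c(y-z)\,\nu(dz)+kW(y-x),\qquad y\geq x.
\]
By (\ref{nuW}), this is the function $\nu*c$ after $c$ has been replaced on $[x,\infty)$ by $ke^{\Phi(\cdot-x)}$. These curves play the part of the straight lines in the taut string description of games for diffusions \cite{EV,Peskir}, with $k$ as the slope. The difference is that they remember the whole of $c$ to the left of $x$.

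We say that $k$ \emph{undershoots at $x$} if the curve leaves the corridor between the payoffs from below before it reaches the top. Precisely, there should exist $y>x$ with
\[
\ell_{x,k}(y)<G(y)\qquad\text{and}\qquad\ell_{x,k}<H\ \text{ on }(x,y].
\]
If $k$ undershoots then so does every smaller number. Put
\[
\Gamma_c(x)=\sup\{k:k\text{ undershoots at }x\}\in[-\infty,\infty].
\]
Note that $\Gamma_c(x)$ depends only on the restriction of $c$ to $(-\infty,x)$, up to null sets.

\begin{theorem}\label{thm_string}
Suppose $X$ is spectrally negative, $q>0$, and $G$ and $H$ are bounded and uniformly continuous with $\inf(H-G)>0$. Then the equation
\begin{equation}\label{string}
c(x)=\Gamma_c(x)\qquad\text{for all }x\in\R
\end{equation}
has exactly one bounded Borel solution, and $V=\nu*c$. The solution is right continuous. The function $m(x)=e^{-\Phi x}c(x)$ is non-increasing on each component of $\{V<H\}$ and non-decreasing on each component of $\{V>G\}$. In particular, on any component $(a,b)$ of $\{G<V<H\}$ with $a>-\infty$,
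\begin{equation}\label{arc}
V(y)=\int_{(y-a,\infty)}c(y-z)\,\nu(dz)+c(a)W(y-a).
\end{equation}
\end{theorem}

\begin{proof}
A subscript $\varepsilon$ on a given function will denote its convolution with a smooth probability density supported in $[-\varepsilon,\varepsilon]$.

\emph{Step 1: construction of $c$.} By (\ref{modulus}) $V$ is uniformly continuous, so $S_G$ and $S_H$ are a positive distance apart. Put $h^\varepsilon=-\A V_\varepsilon$. Suppose $x$ is at distance more than $\varepsilon$ from $S_H$. Averaging (\ref{mart}) over starting points shows that $V_\varepsilon$ is superharmonic at $x$, so $h^\varepsilon(x)\geq0$. Likewise $h^\varepsilon\leq0$ at distance more than $\varepsilon$ from $S_G$.

Hence there is $\eta>0$ such that, for all small $\varepsilon$, the function $h^\varepsilon$ has constant sign on every interval of length $\eta$. For a smooth $\chi\geq0$ supported in such an interval,
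\[
\int\chi|h^\varepsilon|=\Big|\int V_\varepsilon\,\A^*\chi\Big|\leq\|V\|_\infty\|\A^*\chi\|_{L^1},
\]
where $\A^*$ is the discounted generator of $-X$. Using translates of one such $\chi$, we see that $\int_x^{x+1}|h^\varepsilon|$ is bounded uniformly in $x$ and $\varepsilon$.

The functions $c^\varepsilon(x)=\int_0^\infty e^{-\Phi s}h^\varepsilon(x+s)ds$ are therefore uniformly bounded. They satisfy $(e^{-\Phi x}c^\varepsilon)'=-e^{-\Phi x}h^\varepsilon$, and $V_\varepsilon=\nu*c^\varepsilon$ by Dynkin's formula and (\ref{WH}). By Helly's theorem a subsequence converges pointwise as $\varepsilon\downarrow0$. Its limit $c$ is bounded, satisfies $V=\nu*c$, and has the stated monotonicity properties.

If $W(0)>0$, then $W(0)c$ differs from $V$ by the convolution of a bounded function with an integrable one, so $c$ is continuous. If $W(0)=0$, we make $c$ right continuous by changing it on a countable set, which does not affect $\nu*c$. Formula (\ref{arc}) follows from (\ref{nuW}), because $m$ is constant on $[a,b)$.

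\emph{Step 2: $c$ solves (\ref{string}).} Let $c(x)<k'<k$ and put
\[
y_0=\inf\{y>x:m(y)\geq k'e^{-\Phi x}\}\in(x,\infty].
\]
Then $V\leq\ell_{x,k'}$ on $(x,y_0)$, and by continuity also at $y_0$ if it is finite. So $\ell_{x,k}>V\geq G$ at all these points. If $y_0<\infty$, then $m$ fails to be non-increasing in every neighbourhood of $y_0$. Hence $H(y_0)=V(y_0)<\ell_{x,k}(y_0)$. Whether or not $y_0$ is finite, $k$ does not undershoot at $x$.

Now let $k<k'<c(x)$ and put $y_0=\inf\{y>x:m(y)\leq k'e^{-\Phi x}\}$. In the same way
\[
\ell_{x,k}\leq V-(k'-k)W(\cdot-x)<H
\]
on $(x,y_0)$, and at $y_0$ if it is finite. If $y_0<\infty$ then $V(y_0)=G(y_0)$. If $y_0=\infty$ then $\ell_{x,k}(y)\to-\infty$. In both cases $k$ undershoots at $x$. Thus $\Gamma_c(x)=c(x)$.

\emph{Step 3: properties of an arbitrary solution.} Let $c$ be any bounded Borel solution of (\ref{string}). Put $v=\nu*c$ and $m(x)=e^{-\Phi x}c(x)$, and note that $v(x)=\ell_{x,c(x)}(x)$. If $v(x)<G(x)$, then some $k>c(x)$ undershoots at $x$. If $v(x)>H(x)$, then some $k<c(x)$ does not. Both are impossible, so $G\leq v\leq H$.

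We claim that $v$ is uniformly continuous. This is clear if $W(0)=0$, as $\nu$ then has an integrable density. Suppose $W(0)>0$. By continuity of translation in $L^1$, the functions $x\mapsto\ell_{x,0}(x+s)$, $s\geq0$, have a common modulus of continuity. So there is a modulus $\omega$ such that, if $k$ undershoots at $x$, then $k-\omega(|x-x'|)/W(0)$ undershoots at $x'$. Hence $c=\Gamma_c$ is uniformly continuous, and so is $v$.

Next we show that $m$ is non-increasing on each component of $\{v<H\}$. If not, there are $a<x$ with $v<H$ on $[a,x]$ and $m_*:=\inf_{[a,x)}m<m(x)$. Then $k=m_*e^{\Phi x}$ undershoots at $x$. Let $y>x$ be as in the definition of undershooting, and let $\bar v$ equal $v$ on $[a,x)$ and $\ell_{x,k}$ on $[x,y]$. Since $\ell_{x,k}(x)\leq v(x)<H(x)$, we have
\[
\inf_{[a,y]}(H-\bar v)>0\qquad\text{and}\qquad\bar v(y)<G(y).
\]
Given $\varepsilon>0$, choose $x'\in[a,x)$ with $m(x')<m_*+\varepsilon$ and put $k'=(m_*+\varepsilon)e^{\Phi x'}$. As $m\geq m_*$ on $[x',x)$, we obtain from (\ref{nuW})
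\[
\ell_{x',k'}\leq\bar v+\varepsilon e^{\Phi x}W(y-a)\qquad\text{on }[x',y].
\]
For small $\varepsilon$ it follows that $k'$ undershoots at $x'$. This contradicts $k'>c(x')$.

For the opposite monotonicity, say that $k$ \emph{overshoots at $x$} if there is $y>x$ with $\ell_{x,k}(y)>H(y)$ and $\ell_{x,k}>G$ on $(x,y]$. No $k$ does both, so an overshooting $k$ satisfies $k\geq c(x)$. Conversely, let $c(x)<k'<k$ and put $y_1=\inf\{y>x:\ell_{x,k'}(y)\geq H(y)\}$. Since $k'$ does not undershoot, $\ell_{x,k'}\geq G$ on $(x,y_1)$. If $y_1<\infty$, then by continuity and $G<H$ there is $y>x$, at or just beyond $y_1$, with $\ell_{x,k'}(y)\geq H(y)$ and $\ell_{x,k'}\geq G$ on $(x,y]$. So $k$ overshoots. If $y_1=\infty$, then $k$ overshoots because $W$ is unbounded. The previous paragraph can now be repeated with all inequalities reversed. It shows that $m$ is non-decreasing on each component of $\{v>G\}$.

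\emph{Step 4: uniqueness.} Let $c_1$ and $c_2$ be two bounded solutions. Put $c=c_1-c_2$ and $v=\nu*c$, and let $\omega$ be a modulus of continuity of $v$. On $\{v>0\}$ we have $\nu*c_1>G$ and $\nu*c_2<H$. By Step 3, $e^{-\Phi x}c(x)$ is non-decreasing on each component of this set. Hence the bounded continuous function $h=\Phi c_\varepsilon-c_\varepsilon'$ is non-positive on $\{v>\omega(\varepsilon)\}$. Furthermore $\tilde h=c_\varepsilon$, so by (\ref{WH})
\[
v_\varepsilon(x)=\E_x\int_0^\infty e^{-qt}h(X_t)\,dt.
\]
Let $\kappa$ be the first entry time of $X$ into $\{v\leq\omega(\varepsilon)\}$. The strong Markov property gives
\[
v_\varepsilon(x)\leq\E_x[e^{-q\kappa}v_\varepsilon(X_\kappa)]\leq2\omega(\varepsilon).
\]
Thus $v\leq0$, and $v=0$ by symmetry. Then $h=-\A v_\varepsilon=0$, so $c_\varepsilon=\tilde h=0$ for every $\varepsilon$. Hence $c_1=c_2$ almost everywhere, and finally $c_1=\Gamma_{c_1}=\Gamma_{c_2}=c_2$ everywhere.
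\end{proof}

\begin{remark}
Suppose the hypotheses of Theorems \ref{thm_main} and \ref{thm_string} both hold. Then any bounded interval splits into finitely many pieces. On each of them $V$ equals $G$, equals $H$, is a single curve of the form (\ref{arc}), or lies in a continuation interval $(-\infty,b)$, where it is a multiple of $e^{\Phi x}$.

The McKean game is an instance. If $\delta$ is small enough for $S_H=[\log K,y^*]$ to be non-empty, then $m$ is constant on $(y^*,\infty)$, and since $c$ is bounded this constant is zero. In the single point phase of BvS, $m$ reaches zero by one jump at $\log K$. In the interval phase it increases to zero along $[\log K,y^*]$.
\end{remark}

\section{Jump-diffusion case}\label{sec_jd}

Theorem \ref{thm_main} applies to jump-diffusions with exponentially distributed jumps. In this section we show that it can fail completely for other smooth jump distributions, even with one player and one fixed payoff. Let
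\[
X_t=\sqrt2\,B_t-\sum_{i=1}^{N_t}\xi_i,\qquad t\geq0,
\]
where $B$ is a Brownian motion and the sum is an independent compound Poisson process with L\'evy density $\pi_-$ on $(0,\infty)$ and intensity $\lambda=\int\pi_-$. Then
\[
\A v=v''-(q+\lambda)v+v*\pi_-.
\]
Let $\beta$ be the fourfold convolution of $\mathbf{1}_{[0,1]}$. This cubic spline is $C^2$, strictly positive on $(0,4)$ and zero elsewhere. It satisfies $\int\beta=1$ and $\beta''\leq1$, and for smooth $\varphi$
\begin{equation}\label{spline}
\beta*\varphi^{(4)}=\sum_{i=0}^4(-1)^i\binom4i\varphi(\cdot-i).
\end{equation}

\begin{proposition}\label{prop_cantor}
Let $q=2$, $G=1+\beta$ and $I=[10,21/2]$. Let $S\subset\R$ be any closed set which contains $\R\setminus I$. Then there is a L\'evy density $\pi_-\in C_c^\infty(0,\infty)$ for which $\{U_\infty=G\}=S$.
\end{proposition}

\begin{proof}
Choose a smooth $\pi_0$ supported in $[5,11]$, with $0\leq\pi_0\leq2$ and with $\pi_0=2$ exactly on $[6,21/2]$. Put $\lambda=\int\pi_0$. For the corresponding discounted generator $\A_0$ we have
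\[
\A_0G=-2+\beta''-(2+\lambda)\beta+\beta*\pi_0.
\]
On $[0,4]$ the last term vanishes, so $\A_0G\leq-1$. Elsewhere $\A_0G=\beta*\pi_0-2$. Thus $\A_0G$ is zero on $I$ and strictly negative off $I$.

Take smooth non-negative functions $w$ and $\mu$, supported in $I$, such that $\{w=0\}=S$ and $\{\mu>0\}$ is the interior of $S\cap I$. Put
\[
\varphi=(2+\lambda)w-w''-\mu,\qquad\pi_-=\pi_0+\varepsilon\varphi^{(4)},\qquad v=G+\varepsilon w.
\]
As $\varphi$ is supported in $I$, where $\pi_0=2$, we have $\pi_-\geq0$ for small $\varepsilon>0$. Also $\int\pi_-=\lambda$. By (\ref{spline}),
\[
\A v=\A_0G-\varepsilon\mu+\varepsilon\Big(\sum_{i=1}^4(-1)^i\binom4i\varphi(\cdot-i)+w*\pi_-\Big).
\]
The bracket is bounded uniformly in $\varepsilon\leq1$ and is supported in $[11,22]$, where $\A_0G$ is bounded away from zero. So for small $\varepsilon$ we have $\A v\leq0$ on $\R$ and $\A v=0$ off $S$. Moreover $v\geq G$, with equality exactly on $S$. By It\^o's formula, $e^{-qt}v(X_t)$ is a bounded supermartingale and a martingale until $X$ enters $S$. Hence $U_\infty=v$.
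\end{proof}

In this construction $\A v<0$ on the interior of $S\cap I$, so that stopping there is strictly better than waiting. Infinitely many stopping intervals can therefore be needed in a bounded set.

Nor can analyticity of the payoff be relaxed to smoothness. Let $X$ be any L\'evy process, and let $S$, $w$ and $\mu$ be as above. The function $v(x)=\E_x\int_0^\infty e^{-qt}\mu(X_t)dt$ is smooth and bounded, with $\A v=-\mu$. By the same verification argument it is the value for the smooth payoff $v-w$, and the stopping region is again $S$.

\end{document}
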